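# The Optimal Number of Sweeps for Large Families of Pseudomonotone and Monotone Equilibrium Problems in Hadamard Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the strongly convex programs needed to bring the residuals of $N$ Lipschitz-type equilibrium problems in a Hadamard space simultaneously below $\varepsilon\le 1/100$, given that a common solution lies within distance one of the starting point. For pseudomonotone bifunctions and $N\ge\varepsilon^{-2}$, the worst case over spaces and problems is of order $N\varepsilon^{-2}$, even for randomized methods. Hence the extragradient method with the farthest-point rule is optimal in this range. For monotone bifunctions it is not optimal. The order is then $N\varepsilon^{-1}$ for deterministic methods when $N\ge\varepsilon^{-204/\varepsilon}$, and $N\varepsilon^{-2/3}$ for randomized methods when $N\ge\varepsilon^{-10/3}$. In each case the upper and lower bounds agree up to absolute constants.

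**Keywords.** CAT(0) space; Extragradient method; Generalized demimetric mapping; Oracle complexity; Pseudomonotone equilibrium problem.

## 1. Introduction

Let $X$ be a Hadamard space and let $L:X\times X\to\mathbb R$ vanish on the diagonal. The equilibrium problem of Blum and Oettli [6] asks for $p^*\in X$ with $L(p^*,q)\ge0$ for every $q\in X$. A closed convex subset of a Hadamard space is again a Hadamard space, so this formulation includes constraints. We are concerned with common solutions of $N$ such problems, with bifunctions $L_1,\dots,L_N$.

The extragradient method for pseudomonotone problems [16] was carried over to Hadamard spaces by Khatibzadeh and Mohebbi [14]. With unit step size, it solves the two programs
$$w_i(p)=\operatorname*{argmin}_y\Big\{L_i(p,y)+\tfrac12d^2(p,y)\Big\},\qquad z_i(p)=\operatorname*{argmin}_y\Big\{L_i(w_i(p),y)+\tfrac12d^2(p,y)\Big\}.$$
For a family, Maluleka, Ugwunnadi, Okeke and Aphane [15] studied the strong convergence of
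$$\begin{cases}\bar z_k=\text{a point farthest from }p_k\text{ among }z_1(p_k),\dots,z_N(p_k),\\ p_{k+1}=\alpha_ku\oplus\beta_kp_k\oplus\gamma_kV\bar z_k,\end{cases}\tag{1.1}$$
where $V$ is a relaxation of a generalized demimetric mapping. The farthest-point rule had been used in Hilbert spaces in [13].

Each iteration of (1.1) sweeps through all $N$ problems and uses only one of the answers. We ask how many sweeps any method needs.

**Definition 1.1.** The *residual* of $p$ for $L_i$ is $r_i(p)=d(p,w_i(p))$. The point $p$ is an *$\varepsilon$-solution* if $r_i(p)\le\varepsilon$ for all $i$.

A *query* consists of an index $i$, arbitrary points $w,p\in X$ and an arbitrary $\lambda>0$. Its answer is the value $L_i(w,p)$ together with the minimizer of $L_i(w,\cdot)+\frac1{2\lambda}d^2(p,\cdot)$. A *method* knows $X$ and a starting point $u$, and learns about the bifunctions only through queries. Only queries are counted.

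Under the normalization of Section 2, and for $\varepsilon\le1/100$, we prove that the worst-case number of queries has the following exact orders.

| Bifunctions | Methods | Queries | Range |
|---|---|---|---|
| pseudomonotone | deterministic or randomized | $N\varepsilon^{-2}$ | $N\ge\varepsilon^{-2}$ |
| monotone | deterministic | $N\varepsilon^{-1}$ | $N\ge\varepsilon^{-204/\varepsilon}$ |
| monotone | randomized | $N\varepsilon^{-2/3}$ | $N\ge\varepsilon^{-10/3}$ |

The first order is attained by (1.1). Convergence proofs for extragradient methods usually treat monotone and pseudomonotone bifunctions alike, but the table shows that the two classes have different complexities.

Rates for a single strongly quasiconvex problem in a Hadamard space appear in [10]. The closest results on families concern convex minimization in Euclidean space:

- Woodworth and Srebro [19] found the deterministic order $N\varepsilon^{-1}$ for minimizing an average of Lipschitz convex functions with proximal oracles.
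- Carmon, Jambulapati, Jin and Sidford [7] found the leading term $N\varepsilon^{-2/3}$, up to logarithms, for minimizing their maximum; see also [1].

Our two monotone lower bounds adapt the constructions of [19] and [7]. The upper bounds in those papers rely on acceleration by extrapolation. Extrapolation need not be defined in a Hadamard space, and negative curvature is known to obstruct acceleration [9, 12]. Our methods reach the same exponents with extragradient steps and averaging alone. The pseudomonotone lower bound uses a new construction on a compact product of trees, and we do not claim it for Hilbert spaces.

## 2. Preliminaries

The following facts can be found in [3, 5, 18]. In a Hadamard space,
$$d^2((1-t)p\oplus tq,y)\le(1-t)d^2(p,y)+td^2(q,y)-t(1-t)d^2(p,q).\tag{2.1}$$
The quasilinearization
$$\langle\overrightarrow{xx'},\overrightarrow{ab}\rangle=\tfrac12\big(d^2(x,b)+d^2(x',a)-d^2(x,a)-d^2(x',b)\big)$$
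has absolute value at most $d(x,x')d(a,b)$. If $f$ is convex and lower semicontinuous, then $f+\frac12d^2(p,\cdot)$ has a unique minimizer $z$, and
$$2f(z)+d^2(p,z)+d^2(z,y)\le2f(y)+d^2(p,y)\qquad(y\in X).\tag{2.2}$$

All measures below are finitely supported probability measures, and $\mathbf 1_y$ is the unit mass at $y$. The barycenter $a=\operatorname{bar}\alpha$ satisfies
$$\int d^2(x,a)\,d\alpha+d^2(a,y)\le\int d^2(x,y)\,d\alpha\qquad(y\in X).\tag{2.3}$$
It also satisfies Jensen's inequality, so it lies in every closed convex set supporting $\alpha$.

Let $W(\alpha,\beta)$ be the least mean distance over couplings of $\alpha$ and $\beta$. Write $\langle\overrightarrow{\alpha\beta},\overrightarrow{ab}\rangle$ for the mean of $\langle\overrightarrow{xx'},\overrightarrow{ab}\rangle$ under a coupling. This mean does not depend on the coupling, so it is at most $W(\alpha,\beta)d(a,b)$. For $a=\operatorname{bar}\alpha$ and $b=\operatorname{bar}\beta$, adding two instances of (2.3) gives
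$$d^2(a,b)\le\langle\overrightarrow{\alpha\beta},\overrightarrow{ab}\rangle,\qquad\text{and hence}\qquad d(a,b)\le W(\alpha,\beta).\tag{2.4}$$

We consider bifunctions that vanish on the diagonal and satisfy:

- **(A1)** $L(p,\cdot)$ is convex and lower semicontinuous.
- **(A2)** $L$ is pseudomonotone: $L(p,q)\ge0$ implies $L(q,p)\le0$.
- **(A3)** $L(p,z)\le L(p,q)+L(q,z)+\frac14d^2(p,q)+\frac14d^2(q,z)$.

An *instance* consists of $N$ such bifunctions with a common solution $p^*$ satisfying $d(u,p^*)\le1$. Other Lipschitz-type constants and initial distances reduce to these by scaling. The instance is *monotone* if $L_i(p,q)+L_i(q,p)\le0$ for all $i,p,q$. Let $\mathcal B$ be the closed unit ball about $p^*$.

Our methods do not need the $\Delta$-upper semicontinuity assumed in [15]. Our examples have this property, because they are continuous on proper spaces.

The first lemma is essentially in [14].

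**Lemma 2.1.** *Write $w=w_i(p)$, $z=z_i(p)$ and $r=r_i(p)$. For all $y\in X$,*
$$d^2(z,y)+\tfrac12r^2+\tfrac12d^2(w,z)\le d^2(p,y)+2L_i(w,y).\tag{2.5}$$
*Consequently,*
$$d^2(z,p^*)\le d^2(p,p^*)-\tfrac12r^2,\qquad \tfrac25r\le d(p,z)\le\tfrac85r.\tag{2.6}$$

*Proof.* Add three inequalities: (2.2) for $L_i(w,\cdot)$ tested at $y$, (2.2) for $L_i(p,\cdot)$ tested at $z$, and twice (A3) for $p,w,z$. The sum is (2.5). By (A2), $L_i(w,p^*)\le0$, which gives the first part of (2.6). Taking $y=w$ gives $d(w,z)\le r/\sqrt3$, which gives the second. ∎

Throughout, $0<\varepsilon\le1/100$ and $\delta=\varepsilon^2/64$. Monotonicity enters only through the next lemma.

**Lemma 2.2.** *For a monotone instance there are closed convex sets $C_i$ such that, for $p\in\mathcal B$:*

*(i) if $r_i(p)\le\delta$, then $d(p,C_i)\le\delta$;*

*(ii) if $d(p,C_i)\le\varepsilon/2$, then $r_i(p)\le\varepsilon$.*

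*Proof.* Let
$$C_i=\{x: L_i(y,x)\le8\delta\text{ whenever }d(y,p^*)\le3\}.$$
This set is closed and convex by (A1), and it contains $p^*$. We use the notation of Lemma 2.1.

(i) Both $p$ and $z$ lie in $\mathcal B$. If $d(y,p^*)\le3$, then monotonicity and (2.5) give
$$L_i(y,w)\le-L_i(w,y)\le\tfrac12\big(d^2(p,y)-d^2(z,y)\big)\le4d(p,z)\le8\delta.$$
Thus $w\in C_i$.

(ii) By (2.6), $r^2\le2$, so $d(w,p^*)\le3$. In (2.5), let $y$ be the point of $C_i$ nearest to $p$. Then $r^2/2\le\varepsilon^2/4+16\delta=\varepsilon^2/2$. ∎

The next lemma lets errors cancel in running averages without any linear structure. A related stability argument for empirical barycenters appears in [11].

**Lemma 2.3.** *For $t\ge1$, put $M_t(y,\nu)=\operatorname{bar}\big((1-\frac1t)\mathbf 1_y+\frac1t\nu\big)$. Fix $y,c\in X$ and a measure $\mu$, and let $D=(t-1)d(y,c)$. There is a $D$-Lipschitz function $f$ such that, for every $\nu$,*
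$$t^2d^2\big(M_t(y,\nu),M_t(c,\mu)\big)\le D^2+2\int f\,d(\nu-\mu)+2W^2(\nu,\mu).$$

*Proof.* Let $y^+=M_t(y,\nu)$, $\tilde y=M_t(y,\mu)$, $c^+=M_t(c,\mu)$ and $D_+=t\,d(y^+,c^+)$. By (2.4),
$$t\,d(\tilde y,c^+)\le D,\qquad t\,d(y^+,\tilde y)\le W(\nu,\mu).$$
Put $f(x)=\frac t2\big(d^2(x,c^+)-d^2(x,\tilde y)\big)$. This function does not depend on $\nu$. It is $D$-Lipschitz because $f(x)-f(x')=t\langle\overrightarrow{xx'},\overrightarrow{\tilde yc^+}\rangle$. Using (2.4) again,
$$\begin{aligned}D_+^2&\le t(t-1)\langle\overrightarrow{yc},\overrightarrow{y^+c^+}\rangle+t\langle\overrightarrow{\nu\mu},\overrightarrow{y^+\tilde y}\rangle+t\langle\overrightarrow{\nu\mu},\overrightarrow{\tilde yc^+}\rangle\\&\le DD_++W^2(\nu,\mu)+\int f\,d(\nu-\mu).\end{aligned}$$
Now use $DD_+\le(D^2+D_+^2)/2$. ∎

## 3. Main Results

The *complexity* of a class of instances is the least $Q$ with the following property: for every Hadamard space and starting point, some method finds an $\varepsilon$-solution of every instance in the class with at most $Q$ queries. A randomized method must succeed with probability at least $1/2$ on each instance. All constants in $O$ and $\Theta$ are absolute.

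**Theorem 3.1.** *Let $0<\varepsilon\le1/100$.*

*(i) If $N\ge\varepsilon^{-2}$, the deterministic and randomized complexities of pseudomonotone instances are both $\Theta(N\varepsilon^{-2})$.*

*(ii) If $N\ge\varepsilon^{-204/\varepsilon}$, the deterministic complexity of monotone instances is $\Theta(N\varepsilon^{-1})$.*

*(iii) If $N\ge\varepsilon^{-10/3}$, the randomized complexity of monotone instances is $\Theta(N\varepsilon^{-2/3})$.*

The upper bounds are Propositions 3.2, 3.3 and 3.5. The lower bounds are proved in Section 5.

**Proposition 3.2.** *In (1.1), let $p_1=u$, and let $\alpha_k,\beta_k,\gamma_k\ge0$ sum to one, with $\alpha_k\le\varepsilon^2/128$ and $\gamma_k\ge1/2$. Suppose that $d(Vp,p^*)\le d(p,p^*)$ for all $p$. Then $p_k$ is an $\varepsilon$-solution for some $k\le128\varepsilon^{-2}+1$.*

*Proof.* Suppose that $p_k$ is not an $\varepsilon$-solution. By (2.6), the selected problem has residual greater than $\varepsilon/4$. By (2.1) and (2.6),
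$$d^2(p_{k+1},p^*)\le\alpha_k+d^2(p_k,p^*)-\gamma_k\varepsilon^2/32\le d^2(p_k,p^*)-\varepsilon^2/128.$$
Since $d(p_1,p^*)\le1$, the claim follows. ∎

Each iteration costs $2N$ queries and reveals all residuals of $p_k$. Taking $V$ to be the identity gives the upper bound in (i).

**Proposition 3.3.** *If $N\ge\varepsilon^{-204/\varepsilon}$, a deterministic method finds an $\varepsilon$-solution of every monotone instance with at most $160N\lceil50/\varepsilon\rceil$ queries.*

*Proof.* Let $T=\lceil50/\varepsilon\rceil$, and let $P$ be the power of two with
$$\frac1{2T\delta^2}<P\le\frac1{T\delta^2}.$$
Then $1\le P\le\varepsilon^{-4}$ and $P^T\le N$.

**Step 1: solving a subfamily.** We maintain a point $p$ and a number $E$ such that
$$d^2(p,p^*)\le1-E,\tag{3.1}$$
starting from $(p,E)=(u,0)$. For a set $G$ of indices, a call Solve$(G)$ repeats the following until it returns.

(a) If a pair $(b,E_b)$ returned by an earlier call satisfies $d^2(p,b)>4(E-E_b)+\delta^2$, replace $p$ by $\frac12p\oplus\frac12b$ and add $\delta^2/4$ to $E$.

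(b) Otherwise, compute $w_i(p)$ and $z_i(p)$ for all $i\in G$. If some $r_i(p)>\delta$, replace $p$ by that $z_i(p)$ and add $\delta^2/4$ to $E$. If there is no such index, return $(p,E)$.

Move (b) preserves (3.1) by (2.6). Move (a) preserves it by (2.1), because $E\ge E_b$ and therefore
$$\tfrac12(E+E_b)+\tfrac14d^2(p,b)\ge E+\delta^2/4.$$
Hence $E\le1$ always, and all calls together make at most $4/\delta^2\le8PT$ moves. The returned points lie in $\mathcal B$. Any two returned pairs $(b,E)$ and $(b',E')$ satisfy
$$d^2(b,b')\le4|E-E'|+\delta^2.\tag{3.2}$$

**Step 2: the schedule.** Let $\Omega=\{0,\dots,P-1\}^T$. Partition the indices into blocks $I_\omega$, $\omega\in\Omega$, of size at most $2N/P^T$. In this proof, $\mathbb E$ denotes the average over $\Omega$; the method makes no random choice.

We construct points $c_t$, and points $y_t(\omega)$ depending only on $\omega_1,\dots,\omega_t$. Start from $c_0=y_0=u$, and put
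$$s_t(\omega)=1-\frac{t^2d^2(y_t(\omega),c_t)}{400}.$$
Step 3 shows inductively that $s_t>0$.

In round $t\in\{1,\dots,T\}$, let $m_t(\omega)$ be the smaller of $P$ and the least power of two not below $s_{t-1}(\omega)^{-2}$. For $g=0,\dots,P-1$ in turn, call Solve$(G_g)$, where
$$G_g=\bigcup\big\{I_\omega:\ g\equiv\omega_t\pmod{P/m_t(\omega)}\big\},$$
and let $b_g$ be the returned point. If $E$ increased by more than $1/T$ during these $P$ calls, run the round again. There are fewer than $T$ repetitions in total.

When the round is accepted, let $\mu_t=\frac1P\sum_g\mathbf 1_{b_g}$. Let $\nu_t(\omega)$ be the corresponding average over the $m_t(\omega)$ values of $g$ congruent to $\omega_t$. Set
$$c_t=M_t(c_{t-1},\mu_t),\qquad y_t(\omega)=M_t(y_{t-1}(\omega),\nu_t(\omega)).$$
The output is $c_T$. Thus a block is visited more often when its own running average drifts away from the common one.

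**Step 3: the averages stay together.** Fix $\omega_1,\dots,\omega_{t-1}$, and write $s=s_{t-1}\in(0,1]$ and $m=m_t$. The average of $\nu_t$ over $\omega_t$ is exactly $\mu_t$.

Split $\{0,\dots,P-1\}$ into $m$ consecutive intervals of equal length. Each contains one value congruent to $\omega_t$, and we couple the whole interval to that value. The increments of $E$ over the intervals sum to at most $1/T$. Hence (3.2) and the Cauchy–Schwarz inequality give
$$W^2(\nu_t,\mu_t)\le\frac4{mT}+\delta^2\le\frac5{mT}.$$
If $m=P$, then $\nu_t=\mu_t$. Otherwise $m\ge s^{-2}$. In both cases $W^2(\nu_t,\mu_t)\le5s^2/T$.

Lemma 2.3 applies with $D\le20$. It gives $s_t\ge s(1-\zeta)$, where
$$\zeta=\frac{\int f\,d(\nu_t-\mu_t)+W^2(\nu_t,\mu_t)}{200s}$$
and $f$ is $20$-Lipschitz and independent of $\omega_t$. Therefore
$$|\zeta|\le\frac{\sqrt5}{10\sqrt T}+\frac1{40T}\le\frac1{4\sqrt T},$$
and in particular $s_t>0$. The integral averages to zero over $\omega_t$, so the average of $\zeta$ is at most $1/(40T)$. Since $(1-\zeta)^{-2}\le1+2\zeta+5\zeta^2$ for $|\zeta|\le1/4$, we obtain
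$$\mathbb E\,s_t^{-2}\le\Big(1+\frac1{2T}\Big)\mathbb E\,s_{t-1}^{-2}.$$
It follows that $\mathbb E\,s_t^{-2}\le2$ and $\mathbb E\,m_t\le4$ for all $t\le T$.

**Step 4: accuracy and cost.** Let $i\in I_\omega$. By Lemma 2.2(i), every $\nu_t(\omega)$ is supported within distance $\delta$ of $C_i$. Hence $d(y_T(\omega),C_i)\le\delta$. Since $s_T(\omega)>0$,
$$d(c_T,C_i)\le20/T+\delta\le\varepsilon/2.$$
As $c_T\in\mathcal B$, it is an $\varepsilon$-solution by Lemma 2.2(ii).

Each $G_g$ consists of a fraction $\mathbb E\,m_t/P$ of the blocks, so $|G_g|\le8N/P$. There are at most $2PT$ calls and $8PT$ moves. Thus (b) is executed at most $10PT$ times, with at most $16N/P$ queries each time. ∎

The randomized method reweights the problems and then averages, as in [8, 17]. Its potential is the scalar form of the barrier in [4], and its weights are of the kind used in [2].

**Lemma 3.4.** *Let $U_i:\mathcal B\to\mathcal B$ and $\rho_i:\mathcal B\to[0,\infty)$, $1\le i\le N$, satisfy*
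$$d^2(U_ip,p^*)\le d^2(p,p^*)-\rho_i(p)^2.\tag{3.3}$$
*Let $0<\sigma\le1$ and $T=\lceil\sigma^{-2/3}\rceil$. There is a randomized procedure which produces $x_1,\dots,x_T\in\mathcal B$ with*
$$\frac1T\sum_{t=1}^T\rho_i(x_t)\le\sigma\qquad\text{for every }i.$$
*The expected number of evaluations of pairs $(U_ip,\rho_i(p))$ is at most $132N\sigma^{-2/3}+32\sigma^{-2}$. The expected sum of $\rho_i(p)^2$ over these evaluations is at most $3$.*

*Proof.* Put $\kappa=\sigma T/(2T+4\sqrt N)$. For $s\in[0,\infty)^N$, let
$$\Phi(s)=\min_{v>\max_is_i}\Big\{v+\sum_i\frac{4\kappa^2}{v-s_i}\Big\}.$$
At the minimizing $v$, the numbers $\pi_i=4\kappa^2/(v-s_i)^2$ sum to one.

Start with $p=u$ and $s=0$. Repeat the following iteration until $T$ points have been recorded.

1. Compute $\pi$ from $s$.
2. With probability $1/N$, evaluate all $\rho_i(p)$. If this is done and $\sum_i\pi_i\rho_i(p)^2\le\kappa^2$, record $p$ and add $\rho_i(p)$ to each $s_i$.
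3. Draw $i$ with probability $\frac12(\pi_i+1/N)$, and replace $p$ by $U_ip$.

When a point is recorded, $\rho_i\le\kappa/\sqrt{\pi_i}=(v-s_i)/2$ for every $i$. Keeping the same $v$, we find
$$\Phi(s+\rho)-\Phi(s)\le\sum_i\frac{4\kappa^2\rho_i}{(v-s_i)(v-s_i-\rho_i)}\le2\sum_i\pi_i\rho_i\le2\kappa.$$
Since $\Phi(0)=4\kappa\sqrt N$, at termination we have
$$\max_is_i\le\Phi(s)\le4\kappa\sqrt N+2\kappa T=\sigma T.$$

Let $A_k$ be the value of $\sum_i(\pi_i+1/N)\rho_i(p)^2$ in iteration $k$, and let $A_k=0$ after termination. Taking expectations in (3.3) and summing gives $\mathbb E\sum_kA_k\le2$. So the expected number of iterations with $\sum_i\pi_i\rho_i^2>\kappa^2$ is at most $2\kappa^{-2}$. Each of the other iterations records a point with conditional probability $1/N$, so their expected number is at most $NT$.

An iteration uses two evaluations in conditional expectation. The first bound follows from $T\le2\sigma^{-2/3}$ and $\kappa^{-2}\le8\sigma^{-2}+32N\sigma^{-2/3}$. The squares evaluated in iteration $k$ have conditional expected sum at most $\frac32A_k$, which gives the second bound. ∎

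**Proposition 3.5.** *For every $N$, a randomized method finds an $\varepsilon$-solution of every monotone instance with $O(N\varepsilon^{-2/3}+\varepsilon^{-4})$ expected queries.*

*Proof.* Given $i$ and $p\in\mathcal B$, iterate $q_0=p$, $q_{k+1}=z_i(q_k)$ up to the first $K$ with $r_i(q_K)\le\delta$. Such a $K$ exists by (2.6). Put
$$U_ip=\tfrac12p\oplus\tfrac12q_K,\qquad\rho_i(p)^2=\tfrac14d^2(p,q_K)+\tfrac14K\delta^2.$$
Then (2.1) and (2.6) give (3.3). One evaluation costs at most $2(K+1)\le2+8\rho_i(p)^2/\delta^2$ queries. By Lemma 2.2(i), $d(p,C_i)\le2\rho_i(p)+\delta$.

Apply Lemma 3.4 with $\sigma=\varepsilon/5$, and let $\bar x\in\mathcal B$ be the barycenter of the recorded points. Jensen's inequality gives $d(\bar x,C_i)\le2\sigma+\delta\le\varepsilon/2$. So $\bar x$ is an $\varepsilon$-solution by Lemma 2.2(ii). The expected cost is at most $264N\sigma^{-2/3}+64\sigma^{-2}+24\delta^{-2}$. ∎

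By Markov's inequality, stopping at twice this cost gives the upper bound in Theorem 3.1(iii).

## 4. Applications

A similar separation holds for fixed point problems. As in [15], a mapping $\mathscr T$ with a fixed point is *$\theta$-generalized demimetric* if
$$d^2(p,\mathscr Tp)\le\theta\langle\overrightarrow{pq},\overrightarrow{p\mathscr Tp}\rangle$$
for all $p$ and all fixed points $q$. For $\theta=2$, this says exactly that $d(\mathscr Tp,q)\le d(p,q)$.

**Theorem 4.1.** *Let $\varepsilon\le1/250$. Consider mappings $\mathscr T_1,\dots,\mathscr T_N:X\to X$ with a common fixed point $p^*$ within distance one of $u$. The randomized complexity, in evaluations, of finding $p$ with $\max_id(p,\mathscr T_ip)\le\varepsilon$ is:*

*(i) $\Theta(N\varepsilon^{-2})$ for continuous $2$-generalized demimetric mappings, if $N\ge\varepsilon^{-2}$;*

*(ii) $\Theta(N\varepsilon^{-2/3})$ for nonexpansive mappings, if $N\ge\varepsilon^{-10/3}$.*

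*Proof.* In both cases, (2.1) shows that the step $p\mapsto\frac12p\oplus\frac12\mathscr T_ip$ decreases $d^2(\cdot,p^*)$ by at least $\frac14d^2(p,\mathscr T_ip)$.

(i) Choosing the largest displacement at each step gives the upper bound. For the lower bound, take $\mathscr T_i=z_i$ in Example 5.2, constructed for accuracy $5\varepsilon/2$. These mappings are continuous, by compactness and uniqueness of the minimizers. By (2.2) and (2.6), the fixed points of $z_i$ are the solutions for $L_i$, and $z_i$ is $2$-generalized demimetric. Each evaluation can be simulated by two queries, and $d(p,z_i(p))\ge\frac25r_i(p)$.

(ii) Repeat the proof of Proposition 3.5 with the midpoint step. Stop when $d(q_K,\mathscr T_iq_K)\le\delta$, and use $\rho_i^2=\frac14d^2(p,q_K)+\frac18K\delta^2$ and $\sigma=\varepsilon/8$.

Fix $i$. Let $y_t$ be the terminal point obtained from $x_t$, and let $\bar y$ be the barycenter of the $y_t$. By (2.4), $d(\bar x,\bar y)\le2\sigma$. Since $d(y_t,\mathscr T_i\bar y)\le\delta+d(y_t,\bar y)$, inequality (2.3) gives
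$$d^2(\bar y,\mathscr T_i\bar y)\le\frac1T\sum_t\big(d^2(y_t,\mathscr T_i\bar y)-d^2(y_t,\bar y)\big)\le4\delta+\delta^2.$$
Hence $d(\bar x,\mathscr T_i\bar x)\le4\sigma+\sqrt{5\delta}\le\varepsilon$. The metric projections in Example 5.3 give the lower bound, since each is computed by one query with $\lambda=2$. ∎

Part (ii) applies to the resolvents and the relaxed inverse strongly monotone self-mappings considered in [15, Section 4], which are nonexpansive.

**Corollary 4.2.** *Suppose that $N$ closed convex subsets of a Hadamard space have a common point within distance one of $u$. For every $N$, a point within $\varepsilon$ of each set can be found with $O(N\varepsilon^{-2/3}+\varepsilon^{-2})$ expected projections.*

*Proof.* In Lemma 3.4, let $U_i$ be the projection onto the $i$th set, let $\rho_i$ be the distance to it, and take $\sigma=\varepsilon$. Return the barycenter of the recorded points. ∎

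## 5. Worst-Case Examples

The two randomized lower bounds hide the links of a chain at random indices, following [7].

Let $N\ge2m$ and $Q=\lfloor mN/32\rfloor$. A *secret* is a finite array of independent symbols, each uniform on $\{1,\dots,b\}$. It determines bifunctions $B_1,\dots,B_{m+1}$. Independently, choose distinct indices $i_1,\dots,i_m$ uniformly at random. Set $L_{i_l}=B_l$, and let all other $L_i$ equal $B_{m+1}$.

A run begins in stage $1$. It passes from stage $j\le m$ to stage $j+1$ after a query to $i_j$. Queries are made at times $1,\dots,Q$, and the output is produced at time $Q+1$.

In each example we specify sets $\Sigma(k,j)$ of *disclosed* symbols, increasing in the time $k$ and in the stage $j$. For $j\le m$, we also specify which points are *lucky* at $(k,j)$. We require the following properties.

- **(H1)** For $l\le m$, the bifunction $B_l$ is determined by $\Sigma(1,l+1)$.
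- **(H2)** There is an answering rule $A_{k,j}$, determined by $\Sigma(k+1,j)$, that agrees with each of $B_{j+1},\dots,B_{m+1}$ on every query whose two points are not lucky at $(k,j)$.
- **(H3)** Given $\Sigma(k,j)$, any fixed point is lucky at $(k,j)$ with probability at most $1/(8(2Q+1))$.
- **(H4)** A point that is not lucky at $(k,j)$ is not an $\varepsilon$-solution.

**Lemma 5.1.** *Under (H1)–(H4), every randomized method with at most $Q$ queries succeeds with probability at most $3/8$ on some instance.*

*Proof.* By averaging, it suffices to bound the success probability of a deterministic method, making exactly $Q$ queries, on the random instance.

Consider an auxiliary run. In stage $j\le m$, it answers queries to $i_1,\dots,i_j$ truthfully and answers all other queries by $A_{k,j}$. It stops if it reaches stage $m+1$.

First fix the indices. By (H1) and (H2), the event that this run is in stage $j$ at time $k$ is determined by $\Sigma(k,j)$. On that event, so are the points that it produces at time $k$. By (H3), the probability that any of its at most $2Q+1$ points is lucky is at most $1/8$.

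Next fix the secret and $i_1,\dots,i_{j-1}$. Until stage $j$ ends, the auxiliary run follows a sequence of queries that does not depend on $i_j$. This index is uniform on at least $N/2$ values. So stage $j$ is completed within $N/16$ queries with probability at most $1/8$. To complete all $m$ stages within $Q$ queries, at least $m/2$ stages must be this short. By Markov's inequality, this has probability at most $1/4$.

Outside these two events, the true and auxiliary runs coincide, and the output fails by (H4). ∎

**Example 5.2 (lower bound in Theorem 3.1(i)).** Put
$$a=17\varepsilon,\qquad m=\lfloor a^{-2}\rfloor,\qquad n=8(Q+1),\qquad b=8(2Q+1).$$
Note that $N\ge\varepsilon^{-2}\ge2m$. Let $Y$ be the rooted $b$-ary metric tree of depth $n$ with edges of length $a/n$. Let $X=Y^m$ with the $\ell_2$ product metric; this is a compact Hadamard space. Every coordinate of $u$ is the root.

The secret consists of leaves $e_1,\dots,e_m$, each described by $n$ symbols. The point $p^*=(e_1,\dots,e_m)$ satisfies $d(u,p^*)=a\sqrt m\le1$.

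Put $h_l(x)=d(x_l,e_l)$ for $l\le m$, and $h_{m+1}=0$. These functions are convex and $1$-Lipschitz, with values in $[0,2a]$. Set
$$\eta=\frac{16^{-m}a}{4n},\qquad\eta_l=16^{-l}\eta,\qquad\tau=4\eta^2=\frac{\eta_ma}n.$$
For $1\le l\le m+1$, define
$$\phi_l=\max\Big\{\eta_1\big(h_1-\tfrac a2\big),\dots,\eta_{l-1}\big(h_{l-1}-\tfrac a2\big),\ \eta_lh_l\Big\},$$
$$g_l=\tfrac14\Big(\tfrac a2-\max\{0,h_1,\dots,h_{l-1}\}\Big)_+,$$
$$B_l(p,q)=\max\{\phi_l(q)-\phi_l(p),-\tau\}+g_l(p)\big(h_l(q)-h_l(p)\big).$$
The second summand is switched on only when the first $l-1$ coordinates are nearly correct. The first summand makes $B_l$ pseudomonotone. Its truncation at $-\tau$ prevents large step sizes from revealing the secret.

*These bifunctions form an instance.* Each $B_l$ is continuous, vanishes on the diagonal, and is convex in $q$. The point $p^*$ minimizes both $\phi_l$ and $h_l$, so it is a common solution.

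If $g_l(p)>0$, then $\phi_l(p)=\eta_lh_l(p)$, and hence
$$\eta_l\big(h_l(q)-h_l(p)\big)\le\phi_l(q)-\phi_l(p).$$
It follows, for all $p$ and $q$, that $\phi_l(q)\le\phi_l(p)$ implies $B_l(p,q)\le0$, and that $\phi_l(q)<\phi_l(p)$ implies $B_l(p,q)<0$. Therefore
$$B_l(p,q)\ge0\ \Longrightarrow\ \phi_l(p)\le\phi_l(q)\ \Longrightarrow\ B_l(q,p)\le0,$$
which is (A2).

For (A3), note that $s\le\max\{s,-\tau\}\le s+s^2/(4\tau)$ and that $\phi_l$ is $\eta$-Lipschitz. Thus
$$\begin{aligned}B_l(p,z)-B_l(p,q)-B_l(q,z)&\le\frac{(\phi_l(z)-\phi_l(p))^2}{4\tau}+\big(g_l(p)-g_l(q)\big)\big(h_l(z)-h_l(q)\big)\\&\le\tfrac1{16}d^2(p,z)+\tfrac14d(p,q)d(q,z)\\&\le\tfrac14d^2(p,q)+\tfrac14d^2(q,z).\end{aligned}$$

*Properties (H1) and (H3).* Let $\Sigma(k,j)$ consist of all symbols of $e_1,\dots,e_{j-1}$ and the first $k-1$ symbols of every leaf. Then (H1) holds.

For a given $j$, let $v_k$ be the vertex of depth $k$ on the path to $e_j$. Call $x$ lucky at $(k,j)$ if $x_j$ lies in the component of $Y\setminus\{v_{k-1}\}$ containing $e_j$. At most one value of the $k$th symbol of $e_j$ makes a given point lucky, so (H3) holds. If $x$ is not lucky, then
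$$h_j(x)\ge d(v_k,e_j)+a/n\ge3a/4.\tag{5.1}$$

*Property (H4).* Let $x$ not be lucky. By (5.1), there is a least $l\le m$ with $h_l(x)>a/4$. Then $g_l(x)\ge a/16$. Let $y$ minimize $B_l(x,\cdot)+\frac12d^2(x,\cdot)$, and suppose that $d(x,y)<a/16$.

Then $h_l(y)>0$, so we can move $y_l$ a small distance $t$ towards $e_l$. The function $\phi_l$ does not increase. The second summand of $B_l$ decreases by at least $at/16$. The quadratic term increases by at most $t\,d(x,y)+t^2/2$. For small $t$, this contradicts minimality. Hence the residual of $x$ for $B_l$ is at least $a/16>\varepsilon$.

*Property (H2).* Let $w$ and $p$ not be lucky at $(k,j)$, and let $l>j$. Put
$$\psi=\max_{1\le s\le j}\eta_s(h_s-a/2).$$
By (5.1), $g_l(w)=0$ and $\psi(w)-\tau\ge\eta_ja/8$. The terms of $\phi_l$ that do not occur in $\psi$ are at most $2a\eta_{j+1}=\eta_ja/8$. Consequently, for every $y\in X$,
$$B_l(w,y)=\max\{\psi(y),\psi(w)-\tau\}-\psi(w).\tag{5.2}$$
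The right-hand side does not depend on $l$.

Let $y$ minimize (5.2) plus $\frac1{2\lambda}d^2(p,\cdot)$. Suppose that $y_j\ne v_k$ lies in the subtree rooted at $v_k$. Replacing $y_j$ by $v_k$ strictly decreases $d(p,y)$, because $p$ is not lucky. It does not increase (5.2), because by (5.1) the new $j$th term of $\psi$ is at most
$$\psi(w)-\eta_ja/n\le\psi(w)-\tau.$$
This is a contradiction. So $y_j$ does not lie strictly below $v_k$.

Now replace $h_j(x)$ in (5.2) by
$$\tilde h(x)=d(x_j,v_k)+a(1-k/n).$$
We have $\tilde h\ge h_j$, with equality at $w$, $p$ and $y$. The replacement therefore changes neither the minimizer nor the returned value. The modified expression is determined by $\Sigma(k+1,j)$, and we use it to define $A_{k,j}$.

By Lemma 5.1, more than $\lfloor mN/32\rfloor$ queries are needed. This is of order $N\varepsilon^{-2}$. ∎

The remaining two examples use bifunctions $L_K(p,q)=d(q,K)-d(p,K)$, where $K$ is closed and convex. These are monotone and satisfy (A1)–(A3). The minimizer in a query moves $p$ a distance $\min\{\lambda,d(p,K)\}$ towards its projection onto $K$. In particular, the residual is $\min\{1,d(p,K)\}$.

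**Example 5.3 (lower bound in Theorem 3.1(iii), after [7]).** Put
$$m=\lfloor(6\varepsilon)^{-2/3}\rfloor,\qquad a=m^{-1/2},\qquad\gamma=a/(4m).$$
Let $X$ be the closed unit ball of $\mathbb R^{m\times b}$, with $u=0$. The secret is $(\sigma_1,\dots,\sigma_m)$. Write $\xi_0=a$ and $\xi_l(x)=x_{l,\sigma_l}$. Let $B_{m+1}=0$, and for $l\le m$ let
$$B_l=L_{K_l},\qquad K_l=\{x\in X:\xi_{l-1}(x)-\xi_l(x)\le2\gamma\}.$$
The unit vector with all $\xi_l=a$ is a common solution.

Let $\Sigma(k,j)=\{\sigma_1,\dots,\sigma_{j-1}\}$, so that (H1) holds. Call $x$ lucky if $|\xi_l(x)|>\gamma$ for some $l\ge j$. A point that is not lucky lies in every $K_l$ with $l>j$. So (H2) holds with the answers of the zero bifunction.

A point of $X$ has at most $\gamma^{-2}$ coordinates exceeding $\gamma$ in absolute value. Its conditional probability of being lucky is therefore at most $m/(b\gamma^2)$. This gives (H3) for large $b$.

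If $x$ is not lucky, then $\xi_m(x)\le\gamma$. Hence some $l$ satisfies $\xi_{l-1}(x)-\xi_l(x)\ge(a-\gamma)/m\ge3\gamma$. Then $d(x,K_l)\ge\gamma/\sqrt2>\varepsilon$, which proves (H4). Lemma 5.1 gives a lower bound of order $N\varepsilon^{-2/3}$. ∎

**Example 5.4 (lower bound in Theorem 3.1(ii), after [19]).** Put $m=\lfloor1/(3\varepsilon)\rfloor$ and $a=m^{-1/2}$. Let $X=\mathbb R^{mN+m+1}$, with $u=0$. Consider a deterministic method with $m\lfloor N/2\rfloor$ queries, and divide its run into $m$ rounds of $\lfloor N/2\rfloor$ queries.

At the end of round $j$, choose a unit vector $v_j$ orthogonal to $v_1,\dots,v_{j-1}$ and to all points queried so far. Choose $v_m$ orthogonal to the output $x$ as well. Put $\xi_0=a$ and $\xi_j=\langle\cdot,v_j\rangle$. Let $J_i$ be the set of rounds in which $i$ is not queried, and define
$$L_i=L_{K_i},\qquad K_i=\{y:\xi_j(y)=\xi_{j-1}(y)\text{ for all }j\in J_i\}.$$
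The unit vector $a\sum_jv_j$ is a common solution.

The answers can be given as the run proceeds. Indeed, if $i$ is queried in round $j$, then $j\notin J_i$. The equations with indices below $j$ are already known, and they involve only $v_1,\dots,v_{j-1}$. Those with indices above $j$ are homogeneous and involve only $v_j,\dots,v_m$, which will be orthogonal to the queried points. So they do not affect the projections of these points.

Since $\xi_m(x)=0$,
$$\sum_{j=1}^m\big(\xi_j(x)-\xi_{j-1}(x)\big)^2\ge a^2/m=m^{-2}.$$
Each $j$ belongs to at least half of the sets $J_i$. So for some $i$, the part of this sum over $J_i$ is at least $1/(2m^2)$. That part is at most $4\|x-y\|^2$ for every $y\in K_i$. Therefore $d(x,K_i)\ge1/(\sqrt8\,m)>\varepsilon$, and the method fails. This gives a lower bound of order $N\varepsilon^{-1}$ and completes the proof of Theorem 3.1. ∎

## 6. Conclusion

For sufficiently large families in Hadamard spaces, the worst-case number of sweeps is of order $\varepsilon^{-2}$ under pseudomonotonicity, so the farthest-point extragradient method can be improved only by a constant factor. Monotonicity lowers the order to $\varepsilon^{-1}$, and monotonicity together with randomization lowers it to $\varepsilon^{-2/3}$.

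The exact complexities for smaller $N$ are not determined here. In particular, we do not know whether the deterministic bound $O(N/\varepsilon)$ holds once $N$ exceeds a fixed power of $1/\varepsilon$.
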